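# SHARP LOWER BOUNDS FOR MONOTONE BALL-INCLUSION CRITERIA FOR WEAK SHARP MINIMA IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, weak sharp minima of a convex function are characterized by a ball inclusion: at every solution, the subdifferential plus the polar of the normal cone contains a fixed ball. We determine how far this criterion extends to Banach spaces. The polars may be replaced by any weak\*-closed convex cones, chosen separately for each solution set, provided that they shrink as the normal cone grows. For an infinite-dimensional space we compute exactly the least possible worst-case loss of modulus. It lies between $d/2$ and $(d+1)/2$, where $d$ is the Banach–Mazur distance to a Hilbert space, and the lower bound is forced by polyhedral solution sets with nonempty interior. If $d=\infty$, one solution set with nonempty interior defeats every such criterion. In $\ell_1^n$ and $\ell_\infty^n$ the optimal loss is $(1+\sqrt n)/2-O(n^{-1/2})$.

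**Key words.** weak sharp minima, convex optimization, infinite optimization problems, normal cone, Banach–Mazur distance

**AMS subject classifications.** 49J52, 46N10, 46C15

## 1. Introduction.

Let $X$ be a real Banach space and $S\subseteq X$ a nonempty closed convex set. Denote by $\mathcal F(S)$ the class of proper lower semicontinuous (lsc) convex functions on $X$ that take a finite constant value $f(S)$ on $S$. We call $S$ a set of *weak sharp minima* for $f\in\mathcal F(S)$ with modulus $\alpha>0$ if

$$f(x)\ge f(S)+\alpha\,\mathrm d_S(x)\quad\text{for each }x\in X. \tag{W$_\alpha$}$$

This property is a standard hypothesis in the convergence analysis of algorithms, and it has many dual characterizations [2, 3, 10, 16]. Most of them hold in every reflexive space. An exception is the following one, which has its origin in the work of Burke and Ferris [3]. It was proved by Burke and Deng [2, Theorem 2.3] for $S=\operatorname{argmin}f$. Li, Meng, Peng, Hu and Yao proved the form below and applied it to convex infinite optimization problems [10, Theorems 3.6(III) and 4.8(III)].

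**Theorem 1.1.** *Let $X$ be a Hilbert space and $f\in\mathcal F(S)$. Then $(\mathrm W_\alpha)$ holds if and only if $\alpha\mathbb B\subseteq\operatorname{cl}(\partial f(z)+[\mathrm N_S(z)]^\circ)$ for each $z\in S$.*

In [10, (3.11)] this inclusion is written in a general normed space, with the cone $[\mathrm J^*\mathrm N_S(z)]^\circ$, where $\mathrm J^*:X^*\rightrightarrows X$ is the duality mapping. The equivalence is proved there only for Hilbert spaces, and with this cone it fails already in $\ell_p^3$ for $1<p<\infty$, $p\ne2$. Indeed, let $S=\mathbb R(1,1,1)$, $f=\mathrm d_S$ and $1/p+1/q=1$. Then $\mathrm J^*\mathrm N_S(z)$ contains all permutations of $\pm(2^{q-1},-1,-1)$. These span $\mathbb R^3$, so the polar is $\{0\}$, while $\partial f(z)$ lies in a plane.

We therefore ask whether a better choice of cones saves the theorem, perhaps with a smaller ball. A *field* on $S$ assigns to each $z\in S$ a weak\*-closed convex cone $K(z)\subseteq X^*$. It is *monotone* if

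$$\mathrm N_S(z')\subseteq\mathrm N_S(z)\ \Longrightarrow\ K(z)\subseteq K(z').$$

For example, $[\mathcal J\mathrm N_S(z)]^\circ$ is monotone for every set-valued mapping $\mathcal J:X^*\rightrightarrows X$, however irregular, and $\mathcal J$ may depend on $S$. The ball inclusion associated with $K$ is

$$\alpha\mathbb B^*\subseteq\operatorname{cl}^*(\partial f(z)+K(z))\quad\text{for each }z\in S. \tag{B$_\alpha$}$$

For $\kappa\ge1$, we say that $K$ has *loss at most $\kappa$* if

$$(\mathrm B_\alpha)\Rightarrow(\mathrm W_\alpha)\Rightarrow(\mathrm B_{\alpha/\kappa})\quad\text{for all }f\in\mathcal F(S)\text{ and }\alpha>0.$$

Let $\kappa(X)\in[1,\infty]$ be the infimum of those $\kappa$ for which every $S$ carries a monotone field with loss at most $\kappa$. By Theorem 1.1, $\kappa(X)=1$ for Hilbert spaces.

Our main result, Theorem 3.5, gives an exact formula for $\kappa(X)$ when $X$ is infinite-dimensional. It implies

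$$\frac{d(X)}2\le\kappa(X)\le\frac{d(X)+1}2, \tag{1.1}$$

where $d(X)$ is the Banach–Mazur distance from $X$ to a Hilbert space. In the worst case, tailoring the cones to $S$ gains nothing over replacing $\mathrm J^*$ by one linear operator. If $d(X)=\infty$, there is a set with nonempty interior on which no monotone field characterizes weak sharp minima, even when moduli are disregarded (Theorem 3.6). Corollary 3.7 treats finite dimensions.

The closest earlier results are classical characterizations of Hilbert space. Phelps [12] related inner products to the convexity of the fibres of metric projections. The Lindenstrauss–Tzafriri theorem [11], applied to solution sets that are subspaces, shows that $\kappa(X)<\infty$ forces $d(X)<\infty$ (see Corollary 3.9). Its quantitative forms [5, 8] give a lower bound only of order $\sqrt{d(X)}$, and this argument says nothing about solution sets with interior points.

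Our proof of (1.1) does not use complemented subspaces. We construct polyhedral cones in which any three facets meet in a face of their own, using the moment curve as for cyclic polytopes [4]. We then show that the directions tested on the facets must, in the limit, be given by a linear map of the facet normals. The idea of obtaining an inner product from the fundamental theorem of projective geometry is that of Kakutani and Mackey [7], who start from an orthocomplementation of the lattice of subspaces. Here only an inequality for linearly independent triples is available, and continuity, injectivity and preservation of lines all have to be derived from it.

Section 2 contains the preliminary lemmas. Section 3 proves the main results and examines the monotonicity assumption. Section 4 applies the results to convex infinite optimization problems.

## 2. Notation and preliminary results.

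The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^*$, and the duality pairing is written in either order. We write $\mathrm d_S$ for the distance function, $\mathrm N_S(z)$ for the normal cone, and $D^\circ$ for the negative polar cone of $D$. Recall that $\partial\mathrm d_S(z)=\mathrm N_S(z)\cap\mathbb B^*$ for $z\in S$.

We set $d(X)=\infty$ if $X$ is not isomorphic to a Hilbert space. We use the standard facts that $d(X^*)=d(X)$, that $d(X)\le\sqrt n$ when $\dim X=n$, and that $d(\ell_p^n)=n^{|1/2-1/p|}$; see [15].

For a field $K$, put
$$M(z):=\{v\in X\mid\langle k,v\rangle\le0\ \text{for all }k\in K(z)\}.$$
This is a closed convex cone, and $K(z)=M(z)^\circ$. By the separation theorem, $(\mathrm B_\alpha)$ is equivalent to

$$\sup_{x^*\in\partial f(z)}\langle x^*,v\rangle\ge\alpha\|v\|\quad\text{for all }z\in S,\ v\in M(z). \tag{2.1}$$

In particular, $\mathrm d_S$ satisfies $(\mathrm B_{1/\kappa})$ if and only if

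$$\|v\|\le\kappa\max\{\langle n,v\rangle\mid n\in\mathrm N_S(z)\cap\mathbb B^*\}\quad\text{for all }z\in S,\ v\in M(z). \tag{2.2}$$

**Definition 2.1.** A field on $S$ is *valid* if the following holds for each continuous convex $f:X\to\mathbb R$ with $\operatorname{argmin}f=S$: $(\mathrm W_\alpha)$ holds for some $\alpha>0$ if and only if $(\mathrm B_\beta)$ holds for some $\beta>0$.

A field with finite loss is valid. A valid field satisfies (2.2) for some $\kappa$.

**Lemma 2.2.** *Suppose that (2.2) holds and $X=\bigcup_{z\in S}(z+M(z))$. Then $K$ has loss at most $\kappa$. Moreover, $(\mathrm W_\alpha)$ implies $(\mathrm B_{\alpha/\kappa})$ with the closure omitted.*

*Proof.* Assume $(\mathrm B_\alpha)$, and write $x=z+v$ with $v\in M(z)$. By (2.1), $f(x)-f(z)\ge\alpha\|v\|\ge\alpha\mathrm d_S(x)$.

Conversely, $(\mathrm W_\alpha)$ gives $\alpha\partial\mathrm d_S(z)\subseteq\partial f(z)$. The set $\partial\mathrm d_S(z)+K(z)$ is weak\*-closed because its first summand is weak\*-compact. By (2.2) it contains $\kappa^{-1}\mathbb B^*$. □

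**Definition 2.3.** Let $Z$ be a Banach space. An injective linear map $A:Z\to Z^*$ is *$\kappa$-admissible* if
$$\|u\|\,\|Au\|\le\kappa\langle Au,u\rangle\quad\text{for each }u\in Z.$$
Let $\rho(Z)\in[1,\infty]$ be the infimum of those $\kappa\ge1$ for which such a map exists.

**Lemma 2.4.** *The following assertions hold.*

(i) *$d(Z)/2\le\rho(Z)\le(d(Z)+1)/2$, and every $\kappa$-admissible map is bounded and coercive.*

(ii) *$\rho(Z)$ is the supremum of $\rho(E)$ over the finite-dimensional subspaces $E\subseteq Z$.*

(iii) *$\rho(\ell_1^m)=\rho(\ell_\infty^m)=(1+\sqrt m)/2$.*

*Proof.* (i) Let $A$ be $\kappa$-admissible. Then $|u|:=\langle Au,u\rangle^{1/2}$ is an inner product norm. Fix a finite-dimensional subspace $E$. Let $R=|p|$ and $r=|q|$ be the maximum and minimum of $|\cdot|$ on its unit sphere, attained at $p$ and $q$.

Choose $\psi\in E^*$ with $\|\psi\|=\psi(q)=1$, and put $\varphi(u):=\langle Au,p\rangle$. The Euclidean norms of $\varphi$ and $\psi$ on $E$ are at least $R$ and $1/r$, respectively, and
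$$|\varphi(u)\psi(u)|\le\|Au\|\,\|u\|\le\kappa|u|^2 .$$
Choose $u$ with $|u|=1$ bisecting the nonobtuse angle between the lines that represent $\varphi$ and $\psi$. Then the left side is at least $R/(2r)$. Since $E$ is arbitrary,

$$|u|\le2\kappa|w|\quad\text{whenever }\|u\|=\|w\|=1. \tag{2.3}$$

Hence $d(Z)\le2\kappa$, and $A$ is bounded and coercive.

For the upper bound we pass from projections to reflections, as in [14]. Take a Hilbert norm with $\|\cdot\|\le|\cdot|\le D\|\cdot\|$, and let $A$ be its Riesz map. The orthogonal projection $P$ onto $\mathbb Ru$ has norm $\|u\|\|Au\|/\langle Au,u\rangle$ on $Z$. Since $2P-I$ preserves $|\cdot|$, we get $\|P\|\le(1+D)/2$.

(ii) Restriction gives $\rho(E)\le\rho(Z)$. Conversely, fix a unit vector $u_0$, and suppose that each finite-dimensional $E\ni u_0$ has a $\kappa$-admissible map $A_E$. Normalize it by $\langle A_Eu_0,u_0\rangle=1$. By (2.3), $\|A_E\|\le4\kappa^3$ and $\langle A_Eu,u\rangle\ge\|u\|^2/(4\kappa^2)$. A pointwise cluster point of the forms $\langle A_Eu,w\rangle$, as $E$ increases, defines a $\kappa$-admissible map on $Z$.

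(iii) The $\kappa$-admissible maps form a convex set, invariant under $A\mapsto g^*Ag$ for each linear isometry $g$. Averaging over the signed permutations yields a positive multiple of the identity. So both constants equal $\max_{u\ne0}\|u\|_1\|u\|_\infty/\|u\|_2^2$. At $u=(1+\sqrt m,1,\dots,1)$ this ratio is $(1+\sqrt m)/2$, which is also the upper bound in (i). □

## 3. Ball inclusions for convex optimization problems.

### 3.1. A rigidity property.

The next proposition is the main tool. It assumes no regularity of $j$, and $\kappa$ may be arbitrarily large. We use the fundamental theorem of projective geometry [1, Chapter II]: a bijection between real projective spaces of the same finite dimension, at least 2, that maps lines onto lines is induced by a linear isomorphism.

**Proposition 3.1.** *Let $E$ be a normed space with $3\le\dim E<\infty$ and unit sphere $\Sigma$. Let $j:\Sigma\to E^*$ satisfy $\langle j(u),u\rangle=1$. Suppose that*

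$$\Big\|\sum_i t_iv_i\Big\|\le\kappa\max\Big\{\Big\langle\sum_i t_iv_i,n\Big\rangle\ \Big|\ n\in\operatorname{cone}\{u_1,\dots,u_k\},\ \|n\|\le1\Big\} \tag{3.1}$$

*whenever $k\le3$, the vectors $u_1,\dots,u_k\in\Sigma$ are linearly independent, $v_i=j(u_i)$ and $t_i\ge0$. Then $j(u)=Au/\langle Au,u\rangle$ for some $\kappa$-admissible map $A$. In particular, $\rho(E)\le\kappa$.*

*Proof.* Taking $k=1$ gives $\|j(u)\|\le\kappa$. In Steps 1–4 we fix a three-dimensional subspace $E_0$, with unit sphere $\Sigma_0$.

*Step 1: a minimal graph.* Let $\Gamma_0\subseteq\Sigma_0\times E^*$ be the closure of the graph of $j|_{\Sigma_0}$. It is compact, and its elements $(u,v)$ satisfy $\langle v,u\rangle=1$ and $\|v\|\le\kappa$. Inequality (3.1) persists for $(u_i,v_i)\in\Gamma_0$ with independent $u_i$, because the coefficients of the maximizing vectors $n$ stay bounded in the passage to the limit.

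We use the standard argument for minimal upper semicontinuous mappings (cf. [13]). By Zorn's lemma there is a minimal compact set $\Gamma\subseteq\Gamma_0$ whose fibres $\Gamma(u)$, $u\in\Sigma_0$, are all nonempty. If an open rectangle $V\times O$ meets $\Gamma$, minimality yields $u\in V$ with $\Gamma(u)\subseteq O$. Hence the open sets $\{u\mid\operatorname{diam}\Gamma(u)<\varepsilon\}$ are dense.

By Baire's theorem, the set $G$ of points $w$ at which $\Gamma(w)$ is a singleton $\{\gamma(w)\}$ is dense. By minimality, $\Gamma$ is the closure of the graph of $\gamma$. By compactness, if $w_m\to w\in G$ and $v_m\in\Gamma(w_m)$, then $v_m\to\gamma(w)$.

*Step 2: dependent vectors.* Let $k\in\{1,2\}$ and $(u_i,v_i)\in\Gamma_0$ for $i\le k$, where the $u_i$ are independent and span $\Pi$. Let $w\in G\cap\Pi$ and $t,t_i\ge0$. We claim that

$$v:=t\gamma(w)+\sum_i t_iv_i\ \text{ vanishes on }\Pi\quad\Longrightarrow\quad v=0. \tag{3.2}$$

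Choose $e\in E_0\setminus\Pi$ with $\langle v,e\rangle\le0$. For $\eta>0$ put $w_\eta:=(w+\eta e)/\|w+\eta e\|$. Let $v^\eta$ be obtained from $v$ by replacing $\gamma(w)$ with an element of $\Gamma(w_\eta)$. Then $v^\eta\to v$ as $\eta\downarrow0$.

The vectors $u_1,\dots,u_k,w_\eta$ are independent, and their cone lies in $\Pi+\mathbb R_+e$, where $v\le0$. So (3.1) gives $\|v^\eta\|\le\kappa\|v^\eta-v\|\to0$. This proves (3.2).

Taking $k=1$, $u_1=-w$ and $t=t_1=1$, we obtain

$$\Gamma_0(-w)=\{-\gamma(w)\}\quad\text{for each }w\in G. \tag{3.3}$$

Hence $G=-G$, $\gamma$ is odd, and $\Gamma=-\Gamma$. For pairs in $\Gamma$, the coefficients in (3.2) may therefore have arbitrary signs. Any three functionals have a nontrivial combination vanishing on a given plane, so we get the following property.

(D) If $(u_1,v_1),(u_2,v_2)\in\Gamma$ with $u_1,u_2$ independent, and $w\in G\cap\operatorname{span}\{u_1,u_2\}$, then $v_1,v_2,\gamma(w)$ are linearly dependent.

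*Step 3: if $(u_1,v_1),(u_2,v_2)\in\Gamma$ and $u_1,u_2$ are independent, then $v_1,v_2$ are independent.* Suppose instead that $v_2\in\mathbb Rv_1$. Put
$$V:=\{w\in\Sigma_0\mid|\langle v_1,w\rangle|<\|v_1\|/\kappa\}.$$
For $w\in V$, no $v\in\Gamma(w)$ is a multiple of $v_1$, since $\langle v,w\rangle=1$ and $\|v\|\le\kappa$. In particular $u_1,u_2\notin V$.

Regard $\Sigma_0/\pm$ as a projective plane. The line $\ell=\{v_1=0\}$ lies in $V$ and meets the line $u_1u_2$ in one point $p$. Fix $w_0\in\ell\setminus\{p\}$. If $w_1,w_2\in G$ are close enough to $w_0$, they lie in $V$, and the lines $u_1w_1$ and $u_2w_2$ meet in a point $w'\in V$. Take $v'\in\Gamma(w')$. Applying (D) to $(u_i,v_i)$, $(w',v')$ and $w_i$ for $i=1,2$ gives
$$\operatorname{span}\{v_1,\gamma(w_1)\}=\operatorname{span}\{v_1,v'\}=\operatorname{span}\{v_1,\gamma(w_2)\}.$$
So the plane $\operatorname{span}\{v_1,\gamma(w)\}$ is the same for all $w\in G$ near $w_0$. Since $G$ is dense and $\ell\setminus\{p\}$ is connected, this plane $F$ does not depend on $w_0$.

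By compactness, $\Gamma(w)$ meets $F$ for every $w\in\ell$. But $\dim F=2$, so $F$ annihilates some $w\in\Sigma_0$, and $w\in\ell$ because $v_1\in F$. This contradicts $\langle v,w\rangle=1$ for $v\in\Gamma(w)$.

*Step 4: $G=\Sigma_0$ and $j=\gamma$ on $\Sigma_0$.* Suppose that $v\ne v'$ both belong to $\Gamma(u)$. They are independent, because both equal 1 at $u$. Given $w\in G$, choose a third point $w'$ on the projective line $uw$, and take $v''\in\Gamma(w')$.

By Step 3, $v''$ and $\gamma(w)$ are independent. By (D), their span contains $v$ and $v'$. Hence $\gamma(w)\in\operatorname{span}\{v,v'\}$. All fibres of $\Gamma$ therefore lie in one plane, which is impossible as in Step 3. Thus $G=\Sigma_0$, $\gamma$ is continuous, and (3.3) gives $j=\gamma$.

*Step 5: linearity.* Since $E_0$ was arbitrary, $j$ is odd and induces an injection from the projective space of $E$ into that of $E^*$. By (D) and Step 4, it maps each line continuously into a line. It maps it onto that line, because a continuous injection between circles is surjective.

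The image is therefore a projective subspace. It annihilates no $u\in\Sigma$, so it is the whole space. The fundamental theorem gives a linear isomorphism $A$ with $j(u)\in\mathbb RAu$. Then $\langle Au,u\rangle\ne0$ on the connected set $\Sigma$, and we may assume it is positive. Finally, $j(u)=Au/\langle Au,u\rangle$ and $\|j(u)\|\le\kappa$ show that $A$ is $\kappa$-admissible. □

### 3.2. The optimal loss of modulus.

We first show that a valid monotone field must test some direction on every facet.

**Lemma 3.2.** *Let $S=C\cap\{x\mid\langle a,x-z_0\rangle\le0\}$, where $a\in X^*\setminus\{0\}$, $C$ is closed and convex, and $z_0\in\operatorname{int}C$. Let $K$ be a monotone field on $S$ satisfying (2.2) with $\kappa\ge1$, and suppose that $M(z_0)=\{0\}$. Then some continuous convex $g$ with $\operatorname{argmin}g=S$ satisfies $(\mathrm B_{1/(4\kappa)})$ but fails $(\mathrm W_\alpha)$ for every $\alpha>0$.*

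*Proof.* Take $r>0$ with $z_0+r\mathbb B\subseteq C$. Take $x_0$ with $\langle a,x_0-z_0\rangle>0$ and $\|x_0-z_0\|\le r/(4\kappa)$. Put
$$S':=\operatorname{cl}\operatorname{co}(S\cup\{x_0\}),\qquad g:=\mathrm d_{S'}+\mathrm d_S^2 .$$
Then $\operatorname{argmin}g=S$. On the segment $(z_0,x_0]$ we have $g=\mathrm d_S^2>0$, so every $(\mathrm W_\alpha)$ fails.

It remains to verify (2.1). If $z\in S\cap\operatorname{int}C$, then $\mathrm N_S(z)\subseteq\mathbb R_+a=\mathrm N_S(z_0)$, and so $M(z)=\{0\}$.

Let $z\in S\cap\operatorname{bd}C$, and let $v\in M(z)$ be a unit vector. By (2.2) there is $n\in\mathrm N_S(z)\cap\mathbb B^*$ with $\langle n,v\rangle\ge1/\kappa$. There is also a unit functional $m\in\mathrm N_C(z)$, and it satisfies $\langle m,z_0-z\rangle\le-r$. Put $n':=n+m/(2\kappa)\in\mathrm N_S(z)$. Then $\|n'\|\le2$ and
$$\langle n',x_0-z\rangle\le-\frac r{2\kappa}+2\|x_0-z_0\|\le0 .$$
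Hence $n'/2\in\mathrm N_{S'}(z)\cap\mathbb B^*\subseteq\partial g(z)$, and $\langle n'/2,v\rangle\ge1/(4\kappa)$. □

**Proposition 3.3.** *Let $E\subseteq Z\subseteq X^*$ be finite-dimensional subspaces with $\dim E\ge3$ and $\dim Z/E=7$, and let $1\le\kappa<\rho(E)$. Then there is a cone $T\subseteq X$ with nonempty interior, defined by finitely many inequalities $\langle a,x\rangle\le0$ with $a\in Z$, that has the following property.*

*Let $S=T\cap C$, where $C$ is closed and convex and $0\in\operatorname{int}C$. Let $K$ be a monotone field on $S$ for which $\mathrm d_S$ satisfies $(\mathrm B_{1/\kappa})$. Then some continuous convex $g$ with $\operatorname{argmin}g=S$ satisfies $(\mathrm B_{1/(4\kappa)})$ but no $(\mathrm W_\alpha)$. In particular, $K$ is not valid.*

*Proof.* Write $Z=E\oplus\operatorname{span}\{h_0,\dots,h_6\}$, and let $\Sigma$ be the unit sphere of $E$. For a finite set $U\subseteq\Sigma$ and $\varepsilon>0$, choose distinct numbers $s_u\in[0,1]$, $u\in U$, and define
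$$a_u:=u+\varepsilon\sum_{i=0}^6s_u^ih_i,\qquad T_{U,\varepsilon}:=\{x\mid\langle a_u,x\rangle\le0\ \text{for all }u\in U\}.$$
We show that one of these cones has the required property.

For each polynomial $\pi$ of degree at most 6, there is $x\in X$ annihilated by $E$ such that the numbers $\langle h_i,x\rangle$ are the coefficients of $\pi$. Then $\langle a_u,x\rangle=\varepsilon\pi(s_u)$. For $F\subseteq U$ with $|F|\le3$, take $\pi(s)=-\prod_{u\in F}(s-s_u)^2$. This gives a point $z_F\in T_{U,\varepsilon}$ whose set of active constraints is exactly $F$. In particular, $z_\emptyset$ is an interior point.

Suppose that the property fails for every pair $(U,\varepsilon)$. For each pair, fix $C$ and $K$ for which (2.2) holds and no such $g$ exists. After scaling, all the points $z_F$ lie in $\operatorname{int}C$. By the Farkas lemma,
$$\mathrm N_S(z_F)=\operatorname{cone}\{a_u\mid u\in F\}.$$

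Apply Lemma 3.2 at $z_{\{u\}}$, absorbing the other constraints into $C$. It gives a nonzero $v_u\in M(z_{\{u\}})$. By (2.2) we may normalize $v_u$ so that
$$\langle a_u,v_u\rangle=\|a_u\|\quad\text{and}\quad\|v_u\|\le\kappa .$$
By monotonicity, $v_u\in M(z_F)$ whenever $u\in F$. Since $M(z_F)$ is a convex cone, (2.2) yields, for $|F|\le3$ and $t_u\ge0$,

$$\Big\|\sum_{u\in F}t_uv_u\Big\|\le\kappa\max\Big\{\Big\langle n,\sum_{u\in F}t_uv_u\Big\rangle\ \Big|\ n\in\mathbb B^*\cap\operatorname{cone}\{a_u\mid u\in F\}\Big\}. \tag{3.4}$$

Direct the pairs $(U,\varepsilon)$ by increasing $U$ and decreasing $\varepsilon$, and fix an ultrafilter containing all tails. For $u\in\Sigma$, let $j(u)\in E^*$ be the limit of $v_u|_E$ along this ultrafilter. Since $\|a_u-u\|\le\varepsilon\sum_i\|h_i\|$, we have $\langle j(u),u\rangle=1$.

If $F$ is linearly independent, the coefficients of the maximizers $n$ in (3.4) stay bounded as $\varepsilon\to0$. So the maximizers converge in norm, along the ultrafilter, to a point of $\mathbb B^*\cap\operatorname{cone}F$. Restriction to $E$ does not increase norms, and hence (3.4) gives (3.1) in the limit. Proposition 3.1 now yields $\rho(E)\le\kappa$, a contradiction. □

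The matching upper bound comes from a linear substitute for $\mathrm J^*$.

**Proposition 3.4.** *Let $A:X^*\to X^{**}$ be $\kappa$-admissible. Then $X$ is reflexive, and on every $S$ the monotone field $K(z):=[A\mathrm N_S(z)]^\circ$ has loss at most $\kappa$.*

*Proof.* By Lemma 2.4(i), $X$ is isomorphic to a Hilbert space and $A$ is bounded and coercive. By the Lax–Milgram theorem, $A:X^*\to X$ is an isomorphism, and $A^{-1}$ is then coercive too. Thus $M(z)=A\mathrm N_S(z)$, and admissibility gives (2.2).

Stampacchia's theorem [9, Chapter II] states that a variational inequality for a bounded coercive bilinear form is solvable on every nonempty closed convex subset of a Hilbert space. So for each $x\in X$ there is $z\in S$ with
$$\langle A^{-1}(x-z),y-z\rangle\le0\quad\text{for all }y\in S.$$
This says that $x\in z+M(z)$, and Lemma 2.2 applies. □

We can now determine how far Theorem 1.1 extends.

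**Theorem 3.5.** *Let $X$ be an infinite-dimensional Banach space. Then*
$$\kappa(X)=\rho(X^*)\qquad\text{and}\qquad\frac{d(X)}2\le\kappa(X)\le\frac{d(X)+1}2 .$$
*Moreover, if $1\le\kappa<\rho(X^*)$, there is a polyhedral cone $S$ with nonempty interior such that $\mathrm d_S$ fails $(\mathrm B_{1/\kappa})$ for every valid monotone field on $S$. The same is true of the bounded set $S\cap\mathbb B$.*

*Proof.* Proposition 3.4 gives $\kappa(X)\le\rho(X^*)$. Let $1\le\kappa<\rho(X^*)$. By Lemma 2.4(ii), there is a finite-dimensional $E\subseteq X^*$ with $\dim E\ge3$ and $\rho(E)>\kappa$. Proposition 3.3, with $C=X$ or $C=\mathbb B$, proves the last two assertions, and hence $\kappa(X)\ge\rho(X^*)$. The two estimates follow from Lemma 2.4(i). □

The upper estimate is attained. For $X=\ell_\infty^m\oplus_2\ell_2$ we have $d(X)=\sqrt m$, and Lemma 2.4 gives $\kappa(X)=(1+\sqrt m)/2$.

**Theorem 3.6.** *Suppose that $X$ is not isomorphic to a Hilbert space. Then there is a set $S\supseteq\mathbb B$, defined by countably many continuous linear inequalities, that carries no valid monotone field.*

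*Proof.* We choose finite-dimensional subspaces $Z_k\subseteq X^*$, cones $T_k$ and vectors $e_k\in X$ recursively. Let $W$ be a closed finite-codimensional subspace of $X^*$ that annihilates $e_1,\dots,e_{k-1}$ and meets $Z_1+\dots+Z_{k-1}$ only in $0$. Then $d(W)=\infty$. By Lemma 2.4, Proposition 3.3 applies with $\kappa=k$ and some $Z_k\subseteq W$. Let $T_k$ be the resulting cone.

Choose $e_k$ with $e_k+\mathbb B\subseteq T_k$. This condition involves only $e_k|_{Z_k}$, so we may also require that $Z_1,\dots,Z_{k-1}$ annihilate $e_k$.

Put $S:=\bigcap_k(T_k-e_k)$, which contains $\mathbb B$. Since $T_i+e_k=T_i$ for $i\ne k$,
$$S+e_k=T_k\cap C_k,\qquad\text{where }C_k:=\bigcap_{i\ne k}(T_i-e_i)\supseteq\mathbb B .$$
A valid monotone field on $S$ would satisfy (2.2) with $\kappa=k$ for some integer $k$. Its translate to $S+e_k$ would contradict the choice of $T_k$. □

**Corollary 3.7.** *Every $n$-dimensional normed space satisfies $\kappa(X)\le(1+\sqrt n)/2$. If $n\ge10$ and $1\le p\le\infty$, then*
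$$\tfrac12(n-7)^{|1/2-1/p|}\le\kappa(\ell_p^n)\le\tfrac12\big(1+n^{|1/2-1/p|}\big).$$
*For $p\in\{1,\infty\}$ the lower bound improves to $(1+\sqrt{n-7})/2$. The lower bounds remain true if only $n$-dimensional polytopes are allowed as sets $S$.*

*Proof.* The upper bounds follow from Proposition 3.4 and Lemma 2.4(i). For the lower bounds, apply Proposition 3.3 with $Z=X^*$, with $E$ spanned by $n-7$ coordinate functionals, and with $C$ a cube. Then use Lemma 2.4(i) and (iii). □

### 3.3. Fields that are not monotone.

A weaker requirement than monotonicity is that $K(z)$ depend only on $\mathrm N_S(z)$. On a subspace, such a field is constant.

**Proposition 3.8.** *If a closed subspace $L\subseteq X$ carries a constant valid field, then the corresponding cone $M$ is a closed subspace complementary to $L$.*

*Proof.* Let $Q:X\to X/L$ be the quotient map. By (2.2), $\|v\|\le\kappa\|Qv\|$ on $M$ for some $\kappa$.

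Suppose that $QM$ is not dense. Then some unit $x^*\in L^\perp$ is nonpositive on $M$. Choose $x$ with $\langle x^*,x\rangle=1$ and $\|x\|\le2$. For unit $v\in M$ and $t\ge0$,
$$\|Q(v-tx)\|\ge\max\{t,\kappa^{-1}-2t\}\ge\frac1{3\kappa}.$$
So $g:=\mathrm d_{L+\mathbb R_+x}+\mathrm d_L^2$ satisfies (2.1) with $\alpha=1/(3\kappa)$. But $g=\mathrm d_L^2$ on $\mathbb R_+x$, which contradicts validity.

Hence, for each $y\in X/L$, there are $v_k,w_k\in M$ with $Qv_k\to y$ and $Qw_k\to-y$. Then $\|v_k+w_l\|\to0$ as $k,l\to\infty$. So $v_k$ converges to some $v\in M\cap(-M)$ with $Qv=y$. If also $v'\in M$ and $Qv'=y$, then $v'-v\in M\cap L=\{0\}$. Thus $M=-M$ and $Q|_M$ is bijective. □

**Corollary 3.9.** (i) *If every closed subspace of $X$ carries a valid field depending only on the normal cone, then $X$ is isomorphic to a Hilbert space.*

(ii) *If $\dim X\ge3$ and $[\mathrm J^*\mathrm N_S(z)]^\circ$ is valid on every closed subspace $S$, then $X$ is a Hilbert space.*

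*Proof.* (i) By Proposition 3.8 every closed subspace is complemented. By [11], this forces $d(X)<\infty$.

(ii) By (i), $X$ is reflexive. Each $x$ has a nearest point $z$ in a given closed subspace $L$, and $x-z\in\mathrm J^*(L^\perp)\subseteq M$. So the projection onto $M$ along $L$ is contractive, and its adjoint is a contractive projection onto $L^\perp$. Thus every closed subspace of $X^*$ is the range of a contractive projection. By Kakutani's theorem [6], this property characterizes Hilbert spaces in dimension at least 3. □

Some link between $K(z)$ and the normal cone is indispensable, since otherwise the directions to be tested can be distributed over different points of $S$.

**Proposition 3.10.** *If $X$ is separable, uniformly convex and smooth, then every $S$ carries a field, not necessarily monotone, with loss at most 7.*

*Proof.* For a singleton take $K=\{0\}$, so assume that $S$ has at least two points. The metric projection $P$ onto $S$ is continuous, and the unit norming functional $v^\#$ of $v\ne0$ depends weak\*-continuously on $v$. We shall select unit normals $n_z$ at certain points $z\in S$, and put
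$$M(z):=\{v\mid\langle n_z,v\rangle\ge\|v\|/7\}$$
at those points and $M(z):=\{0\}$ elsewhere. By Lemma 2.2, it suffices that the sets $z+M(z)$ cover $X\setminus S$.

For $x\notin S$ write $z=Px$ and $e=(x-z)/\|x-z\|$. Call $x$ *exceptional*, and $z$ a *tip*, if $e$ has distance less than $1/6$ from $\mathbb R_+(z-y)$ for every $y\in S\setminus\{z\}$. In that case the unit vectors $u_y=(z-y)/\|z-y\|$ satisfy $\|e-u_y\|<1/3$, so they are within $2/3$ of one another.

There are at most two tips. Indeed, three tips would form a triangle whose cyclically oriented unit side directions $a,b,c$ have pairwise sums of norm less than $2/3$. This contradicts $2a=(a+b)+(a+c)-(b+c)$. At each tip $z$ put $n_z:=u_y^\#$ for one fixed $y$. Then $n_z\in\mathrm N_S(z)$, and $z+M(z)$ contains every exceptional point projecting to $z$.

Let $x\notin S$ be nonexceptional. There is $y\in S\setminus\{z\}$ such that $x_s:=x+s(y-z)$ satisfies $\|x_s-z\|\ge\|x-z\|/6$ for all $s\ge0$. For large $s$ we have $\|x_s-y\|=\|x_{s-1}-z\|<\|x_s-z\|$. Hence $\bar s:=\inf\{s\ge0\mid Px_s\ne z\}$ is finite, and $Px_{\bar s}=z$.

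Choose $s_k\downarrow\bar s$ with $z_k:=Px_{s_k}\ne z$. Then $z_k\to z$, and the normals $n_k:=(x_{s_k}-z_k)^\#\in\mathrm N_S(z_k)$ converge weak\* to $n:=(x_{\bar s}-z)^\#\in\mathrm N_S(z)$. Therefore
$$\langle n_k,x-z_k\rangle\to\|x_{\bar s}-z\|-\bar s\langle n,y-z\rangle\ge\|x-z\|/6 .$$
So $x$ has a neighbourhood that can be covered from any one of infinitely many points $z_k$. Countably many such neighbourhoods cover all nonexceptional points. Assign to them distinct points that are not tips, together with the corresponding normals. □

**Remark 3.11.** We do not know whether a lower bound linear in $d(X)$ holds for all fields that depend only on the normal cone. Also, the compactness argument in Proposition 3.3 gives no bound on the number of facets.

## 4. Ball inclusions for convex infinite optimization problems.

Let $\Omega\subseteq X$ be closed and convex, and let $f$ and $\phi_y$ ($y\in Y$) be proper, lsc and convex. Consider the problem

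$$\min f(x)\quad\text{s.t.}\quad x\in\Omega,\quad\phi_y(x)\le0\ \text{ for all }y\in Y, \tag{4.1}$$

and assume that it has a finite optimal value and a nonempty solution set $S$. Then
$$\hat f:=f+\sup_{y\in Y}[\phi_y]_++\mathrm d_\Omega$$
belongs to $\mathcal F(S)$. Following [10, 16], problem (4.1) has the global weak sharp minima property with modulus $\alpha$ if $\hat f$ satisfies $(\mathrm W_\alpha)$.

The Hilbert space criterion [10, Theorem 4.8(III)] comes from applying Theorem 1.1 to $\hat f$ and inserting a formula for $\partial\hat f$. The next theorem gives the exact limit of its extension by monotone fields. It also shows that compactness and continuity assumptions on the index set do not move this limit.

**Theorem 4.1.** *Let $X$ be an infinite-dimensional Banach space.*

(i) *If $\kappa>\rho(X^*)$, there is an isomorphism $A:X^*\to X$ such that the following holds for every problem (4.1). If*
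$$\alpha\mathbb B^*\subseteq\partial\hat f(z)+[A\mathrm N_S(z)]^\circ\quad\text{for each }z\in S,$$
*then the problem has the global weak sharp minima property with modulus $\alpha$. Conversely, that property implies the same inclusion with $\alpha/\kappa$ in place of $\alpha$.*

(ii) *If $1\le\kappa<\rho(X^*)$, there is a problem (4.1) with $f=0$, $\Omega=X$, a compact metric index set and jointly continuous linear constraints, which has the global weak sharp minima property with modulus 1 and for which the following holds. If it satisfies $(\mathrm B_{1/\kappa})$ for a monotone field $K$, then a second problem, with continuous data and the same solution set, satisfies $(\mathrm B_{1/(4\kappa)})$ for $K$ but has no global weak sharp minima property.*

*Proof.* (i) Apply Proposition 3.4 and Lemma 2.2 to $\hat f$.

(ii) Let $T$ be the cone obtained from Proposition 3.3 in the proof of Theorem 3.5. Take $Y:=\mathrm N_T(0)\cap\mathbb B^*$ and $\phi_y(x):=\langle y,x\rangle$. Then $Y$ is a compact subset of a finite-dimensional space, $S=T$ and $\hat f=\mathrm d_T$. For the second problem, minimize the function $g$ of Proposition 3.3 over $\Omega=X$, with the single constraint function $\phi\equiv0$. □
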